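\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\title{Sequential Auctions of Identical Items with Many Bidders\\ Whose Values Exceed Their Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential first-price auctions of $k$ identical items to $n$ budget-constrained bidders with complete information. Huang, Devanur and Malec described a canonical equilibrium for two bidders whose values exceed $2^k$ times the budgets, and asked what happens with more bidders. We extend their canonical outcome to every $n$ and prove that it is the outcome of a pure subgame perfect equilibrium. We assume that each bidder's value per item exceeds her own budget, and that ties are broken by a deterministic priority rule. In this equilibrium the items are divided by the D'Hondt apportionment method, each bidder wins her items in one consecutive block, and prices never rise. A bidder who comes closest to being apportioned one more item buys last, and the other blocks may come in any order. No losing bid exceeds the bidder's critical price, except after one kind of deviation, which needs at least three bidders and four items. Uniqueness does not extend: three bidders and three items already admit two equilibria with different payoffs and no overbidding at any history.
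\end{abstract}

\section{Introduction}

When budget-constrained bidders meet in a sequence of auctions, each of them cares about the rounds she loses. Whatever a competitor spends now cannot be used against her later. \citet{HDM} isolated this effect in a model with $k$ identical items, a first-price auction in each round, complete information, and two agents who care first about the number of items and then about money. They constructed a canonical outcome in which prices decline and one agent collects all her items before the other gets any. They named the extension to more agents as the main open problem, and noted that the order of the winners was unclear even for three.

We give such an extension for any number of agents and items. Agent $i$ has a budget $B_i$ and a value $v_i>B_i$ for each item, and ties are broken by the priority rule of Section~\ref{sec:prelim}. We define a canonical outcome and prove that it arises in a pure subgame perfect equilibrium (Theorem~\ref{thm:main}). For two agents it has the same prices as the outcome of \citet{HDM}, except at the finitely many budget ratios where a tie decides who gets an item. It has the following properties.
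\begin{itemize}
\item The items are apportioned according to the budgets by the D'Hondt (Jefferson) method.
\item The price never increases from one round to the next.
\item Each agent wins her items in a single block of consecutive rounds.
\end{itemize}

\paragraph{Number of Items Won} List the quotients $B_i/1,B_i/2,\dots$ of all the agents. Each agent gets one item for each of her quotients among the $k$ largest. This holds in every pure subgame perfect equilibrium. The condition $v_i>B_i$ takes the place of the earlier $v_i>2^k\max_jB_j$, which is possible because our ties are deterministic. It cannot be relaxed to $v_i>cB_i$ for any constant $c<1$.

\paragraph{Monotonicity of Prices} With two agents there is one change of winner along the equilibrium path. With $n$ agents there can be $n-1$ of them, and the price within a block depends on agents who have finished buying as well as on agents who have not started. We show that the entire sequence of prices is nevertheless non-increasing.

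\paragraph{The Order of Sale} The last block goes to an agent who holds the $(k+1)$-st largest quotient. We call her the \emph{anchor}. She sets the prices that the others pay, and then buys her own items at the largest budget they have left. The others queue up ahead of her, and \emph{every} order of this queue is supported by an equilibrium.

\paragraph{What Does Not Carry Over} \citet{HDM} single out their equilibrium by a refinement that forbids a loser to bid above her critical price. With three agents this requirement no longer determines the payoffs (Proposition~\ref{prop:nonunique}). Our equilibrium meets it on the equilibrium path, and off the path as long as no agent who still needs several items has jumped the queue. We deter such a jump by a threat that need not meet it. So for $n\ge3$ and $k\ge4$ we prove subgame perfection, but not the refinement in every subgame.

\subsection{Related Work}

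Sequential auctions of two items to budget-constrained bidders were analyzed by \citet{PS} and by \citet{BK}. The closest work to ours is that of \citet{HDM}, from which we take the model and the recursion on critical prices. We know of no earlier extension of it to more than two agents.

Without budgets, \citet{GS} proved that prices decline with two buyers. \citet{PST} proved that pure equilibria exist for any number of buyers, by viewing each round as an auction with externalities. \citet{NPV} showed that prices in those equilibria can rise when there are three buyers.

Our game is also a relative of bidding games. \citet{MKT} study general-sum bidding games with two players. Games with more players were considered recently by \citet{AM} for discrete bids, and by \citet{Brice} for continuous bids and reach-avoid objectives. \citet{FKKMT} give a learning rule that secures a budget-proportional share of $k$ sequentially sold items, up to $O(\sqrt k)$, when leftover money is worthless. These results do not describe equilibrium prices for many agents who value the money they keep.

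\subsection{Techniques and Difficulties}

With two agents, a round is decided by two critical prices. With more, an agent has a critical price against each opponent. Moreover, when prices fall, each agent would like somebody else to buy first. A second difficulty is that the two-agent induction relies on an agent's utility being non-increasing in her opponent's budget. This fails in the presence of a third agent, even one who wins nothing (Section~\ref{sec:limits}).

We therefore run the induction on a single quantity, the total payment of the anchor. Once the queue is fixed, this payment satisfies a recursion of its own, and it \emph{is} monotone in every budget. The basic step compares two orders in which the anchor and another agent could each buy an item at the same price. This is in the spirit of \citet{GS}, although with budgets the prices paid are part of the state. Our argument for declining prices and Lemma~\ref{lem:head}(a) adapt arguments of \citet{HDM}. The incentives of the other agents are derived only afterwards. Queue jumping is deterred by switching to a worse equilibrium, a standard device in finitely repeated games \citep{BK85}.

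\paragraph{Organization} Section~\ref{sec:prelim} defines the game and gives examples. Section~\ref{sec:general} constructs the canonical outcome and states the results. Section~\ref{sec:prices} proves that prices decline, Section~\ref{sec:compare} compares our outcome with the two-agent one, and Section~\ref{sec:future} lists open questions. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem definition} There are $n\ge2$ agents and $k$ identical items, sold one per round by first-price sealed-bid auctions. Agent $i$ starts with a budget $B_i>0$. Her utility is $v_i$ times the number of items she wins, plus her remaining budget. All parameters and past bids are common knowledge. Unless stated otherwise we assume $v_i>B_i$. An agent then ranks outcomes by the number of items first and by her remaining budget second.

An agent may make the \emph{plain} bid $x\ge0$ if $x$ is at most her current budget. She may bid $x+$ if $x\ge0$ is strictly less than her current budget. The bid $x+$ beats $x$ and loses to every $x'>x$. The highest bidder wins and pays the \emph{face value} $x$. Equal bids are resolved by a \emph{priority list} of the agents, whose initial order is arbitrary:
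\begin{quote}
Among the highest bidders, the earliest on the list wins. An agent who wins with a bid of the form $x+$ moves to the end of the list.
\end{quote}
The rule is modeled on the tie-breaking advantage of \citet{DP}. It records that $x+$ costs infinitesimally more than $x$.

\citet{HDM} use the same bids but toss a coin at ties. Read literally, that rule needs a repair even for two agents. With budgets $(3,5)$ and two items, their first-round bids are $2+$ and $2$. By bidding $2+$ as well, agent 2 reaches the budgets $(3,3)$ with probability $1/2$. She then wins both items with probability $1/4$ overall, which is profitable. Under our rule she would lose the tie at $(3,3)$.

\paragraph{Equilibrium refinement} Our solution concept is pure subgame perfect equilibrium. The semi-trembling-hand-perfection of \citet{HDM} is used to exclude losing bids above the critical price, and we work directly with that property. The strategies we construct depend only on past winners and winning bids, so the comparison below is unambiguous.

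\begin{definition}[Credible Bids]
A losing bid of face value $x>0$ is \emph{credible} if, for all $x'<x$ sufficiently close to $x$, its bidder strictly prefers winning the round with the bid $x'$ to having the actual winner win it with the bid $x'$, given the continuation strategies. Bids of zero are credible.
\end{definition}

\subsection{Warm-up: Three agents and few items}

Table~\ref{tab:ex} shows the canonical outcomes of two auctions. Agent 3 is the anchor in both. In the first auction she bids $9$ in round 1. Winning at any lower price would leave her with more than $11$, enough to take a second item and leave agent 1 with none. This threat lasts until agent 1 has bought her item. So agent 2 pays $9$ if she buys before agent 1, and only $7$ if she buys afterwards.

\begin{table}[h]
\centering
\caption{Canonical outcomes for three agents}\label{tab:ex}
\medskip
\begin{tabular}{ccccc}
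\hline
Items & Budgets & Queue & Winners & Prices\\
\hline
3 & $(11,14,20)$ & $1,2,3$ & $1,2,3$ & $9,7,7$\\
3 & $(11,14,20)$ & $2,1,3$ & $2,1,3$ & $9,9,5$\\
5 & $(48,84,120)$ & $1,2,3$ & $1,2,2,3,3$ & $36,36,28,20,20$\\
5 & $(48,84,120)$ & $2,1,3$ & $2,2,1,3,3$ & $36,33,27,21,21$\\
\hline
\end{tabular}
\end{table}

In the second auction the price $36$ comes from a threat of the same kind. The prices $33$, $28$ and $27$ have a different origin. At each of them, the anchor's total payment is the same whether she wins the round or loses it. The general construction combines these two kinds of prices.

\section{General Case}\label{sec:general}

From now on, $k$ and $B_i\ge0$ also denote the number of items and the budgets that remain at a given history.

\begin{definition}[Quotas]
Rank the quotients $B_i/m$, for all agents $i$ and integers $m\ge1$, in decreasing order. Break ties by the priority list, and then in favor of smaller $m$. The first $k$ quotients are \emph{selected}. The \emph{quota} $k_i$ is the number of selected quotients of agent $i$. Her \emph{next quotient} is $q_i=B_i/(k_i+1)$, and $q=\max_iq_i$. The owner of the $k$-th quotient is the \emph{marginal agent}.
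\end{definition}

The quotas form the D'Hondt apportionment \citep{BY}. Every agent satisfies $k_iq\le B_i\le(k_i+1)q$. We call agent $i$ \emph{tight} if $k_i\ge1$ and $B_i=k_iq$. By the definition of the ranking,
\begin{equation}\label{eq:tight}
\text{a tight agent precedes, on the priority list, every other agent $j$ with $q_j=q$.}
\end{equation}
The guarantee argument of \citet{HDM} extends directly.

\begin{proposition}\label{prop:quota}
In every pure subgame perfect equilibrium, each agent $i$ wins exactly $k_i$ items.
\end{proposition}

\begin{proof}
All quantities refer to the start of the game. Suppose that an agent $i$ with $k_i\ge1$ bids $q$ if she is tight and $q+$ otherwise, until she has $k_i$ items. She can afford this. In that period, another agent $j$ could win a $(k_j+1)$-st item only if $q_j=q$, and only with the plain bid $q$, which would be her whole remaining budget. That bid loses to $q+$, and by \eqref{eq:tight} it also loses to a tight agent $i$. So $i$ can secure $k_i$ items, and she gets at least that many in equilibrium. The quotas sum to $k$.
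\end{proof}

\subsection{Canonical Outcome}

A \emph{position} $y$ consists of budgets $B_j\ge0$, integers $k_j\ge0$, and an ordering of the agents called the \emph{queue}. The queue is unrelated to the priority list. The \emph{size} of $y$ is $\sum_jk_j$. We number the agents in queue order and call agent $n$ the \emph{anchor}. The \emph{head} is the first agent $i<n$ with $k_i\ge1$, if there is one. Write $B=B_n$ and $b=k_n$, and put
\[
\ell=\max_{j<n}\frac{B_j}{k_j+1},\qquad q=\frac{B}{b+1},\qquad h=\min_{j<n,\;k_j\ge1}\frac{B_j}{k_j},\qquad t=B-bh=q-b(h-q).
\]
If there is no head, let $h=\infty$ and $t=-\infty$. We write $\ell(y)$, $q(y)$ and so on when the position needs to be named. The position is \emph{valid} if $\ell\le q\le h$, and in that case $t\le q$.

A queue is \emph{admissible} at a history if its last agent has the largest next quotient. The budgets, the quotas and an admissible queue form a valid position, and the two meanings of $q$ then agree. The number $t$ is the anchor's \emph{threat price}: winning below it would earn her an extra item.

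For $k_j\ge1$, let $y[j,x]$ be the position obtained by subtracting $x$ from $B_j$ and $1$ from $k_j$. These operations commute.

\begin{lemma}\label{lem:moves}
Let $y$ be valid.
\begin{enumerate}
\item[(a)] If $j<n$, $k_j\ge1$ and $\ell\le x\le q$, then $y[j,x]$ is valid and has the same $q$. The numbers $q_j$, $\ell$ and $t$ do not increase, and $\ell$ is unchanged if $x=\ell$.
\item[(b)] If $b\ge1$ and $\max\{\ell,t\}\le x\le q$, then $y[n,x]$ is valid and has the same $\ell$ and $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $x\le q\le B_j$. Since $x\ge q_j$, we have $(B_j-x)/k_j\le q_j$, with equality if $x=q_j$. If $k_j\ge2$, then $x\le h$ gives $(B_j-x)/(k_j-1)\ge h$. Hence $h$ does not decrease.
(b) The bounds on $x$ give $q\le(B-x)/b\le h$.
\end{proof}

For a valid position $y$ we now define a price $p(y)$ and the anchor's total payment $C(y)$.

\begin{quote}
\emph{Canonical Outcome (base cases):} If there is no head, let $p(y)=\ell$ and $C(y)=b\ell$. If there is a head and $b=0$, let $p(y)=q$ and $C(y)=0$.

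\emph{Canonical Outcome (recursive step):} If there is a head $i$ and $b\ge1$, let
\begin{align*}
F_y(x)&=x+C(y[n,x])-C(y[i,x]),\\
p(y)&=\min\bigl\{x:\ \max\{\ell,t\}\le x\le q,\ F_y(x)\ge0\bigr\},\\
C(y)&=C(y[i,p(y)]).
\end{align*}
\end{quote}
The \emph{buyer} at $y$ is the head if there is one, and the anchor otherwise. In the \emph{canonical outcome} from $y$, the buyer $j$ wins the next item at price $p(y)$, and the sale continues in the same way from $y[j,p(y)]$. In all cases $\max\{\ell,t\}\le p(y)\le q$, so all these positions are valid.

\subsection{Properties of the Canonical Equilibrium}

Call a round a \emph{jump} if the anchor has a positive quota and the winner is an agent, other than the head and the anchor, whose quota is at least $2$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $k\ge1$, let $v_i>B_i$ for every agent, and let ties be broken by the priority rule. For every admissible queue, the canonical outcome is the outcome of a pure subgame perfect equilibrium. In this equilibrium all losing bids are credible at every history that contains no jump. In particular they are credible on the equilibrium path, and at all histories if $n=2$ or $k\le3$.
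\end{theorem}

The winner sequence can be read off from the construction and Lemma~\ref{lem:moves}.

\begin{proposition}\label{prop:blocks}
In the canonical outcome the agents win their quotas in consecutive blocks, in queue order. For each of her items, the anchor pays the largest budget that another agent has left.
\end{proposition}

\begin{proposition}\label{prop:decline}
The prices in the canonical outcome from any valid position are non-increasing.
\end{proposition}

The proofs rest on four properties of the recursion.

\begin{proposition}\label{prop:cost}
The following hold on valid positions.
\begin{enumerate}
\item[$\mathcal P_1$.] The minimum defining $p(y)$ exists.
\item[$\mathcal P_2$.] If $b\ge1$, then $p(y)+C(y[n,p(y)])\ge C(y)$, with equality if $p(y)>t$.
\item[$\mathcal P_3$.] If $y,y'$ have the same quotas and queue, $B'_n\le B_n$, and $B'_j\ge B_j$ for all $j<n$, then $C(y')\ge C(y)$.
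\item[$\mathcal P_4$.] For fixed quotas and queue, $p$ and $C$ are continuous in the budgets.
\end{enumerate}
\end{proposition}

We will use them mostly through the following consequences. Let $y$ be valid and $p=p(y)$, and let $x$ range over the prices for which the position shown is valid. If $y$ has a head $i$, then $C(y)=C(y[i,p])$, so $\mathcal P_3$ gives
\begin{equation}\label{eq:L}
C(y[i,x])\ge C(y)\ \text{ for }x\le p,\qquad C(y[i,x])\le C(y)\ \text{ for }x\ge p.
\end{equation}
If $b\ge1$, then $x+C(y[n,x])$ is strictly increasing in $x$ by $\mathcal P_3$, so $\mathcal P_2$ gives
\begin{align}
x+C(y[n,x])&\ge C(y)&&\text{if $x\ge p$, strictly if $x>p$;}\label{eq:Wup}\\
x+C(y[n,x])&\le C(y)&&\text{if $p>t$ and $x\le p$, strictly if $x<p$.}\label{eq:Wdown}
\end{align}

\paragraph{Dependencies} Properties $\mathcal P_1$--$\mathcal P_4$ are proved by a joint induction in Appendix~\ref{app:induction}, which makes no reference to equilibrium. They imply Proposition~\ref{prop:decline} and Lemma~\ref{lem:head}, both proved in Section~\ref{sec:prices}. Theorem~\ref{thm:main} is deduced from these in Appendices~\ref{app:spe} and~\ref{app:cred}.

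\subsection{Non-uniqueness and other limits}\label{sec:limits}

\begin{proposition}\label{prop:nonunique}
There is an auction with three agents and three items that has two pure subgame perfect equilibria with different payoffs, in both of which all losing bids are credible at every history.
\end{proposition}

\begin{proof}
If there is a head and $b=1$, then $F_y(x)\ge x-\ell$, so $p(y)=\max\{\ell,t\}$. This gives the first two rows of Table~\ref{tab:ex}. Apply Theorem~\ref{thm:main} to both.
\end{proof}

\paragraph{Why jumps must be deterred} Consider the position with budgets $(f,48,120)$ and quotas $(0,1,2)$, where $12\le f\le15$. Here $\ell=t=24$, $q=40$ and
\[
F_y(x)=x+\max\{f,x-24\}-2\max\{f,48-x\},
\]
so $p(y)=32-f/3$. Thus agent 2 pays \emph{less} when agent 1 has more money. The values $f=12$ and $f=15$ give the prices $28$ and $27$ in Table~\ref{tab:ex}. For the earlier prices, the recursion gives $F_y(36)=2$ and then $F_y(36)=8$ in the third row, where $t=36$. In the fourth row it gives $F_y(36)=6$ and then $F_y(33)=0$.

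In the third row agent 2 pays $64$ in total. Suppose that she took the first item at slightly more than $36$, and that canonical play resumed. The budgets would be close to $(48,48,120)$, and she would get her second item at about $27$, for a total of about $63$. So the strategies have to react to a jump.

\begin{proposition}
Let $n=2$, $k\ge2$, $(B_1,B_2)=(1,k+1)$, $v_1>1$ and $0<v_2<k$. Then no pure subgame perfect equilibrium gives the agents their quotas. Hence the assumption $v_i>B_i$ in Theorem~\ref{thm:main} cannot be replaced by $v_i>cB_i$ for any constant $c<1$.
\end{proposition}

\begin{proof}
The quotas are $(0,k)$. If agent 2 wins everything, then each price is at least $1$, or else agent 1 would outbid her. So her utility is at most $kv_2+1$. If the first bid of agent 1 has face value below $1$, agent 2 can buy all the items for less than $k$. If that bid is $1$, she can concede the first item and take the others for free. This gives her $(k-1)v_2+k+1>kv_2+1$.
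\end{proof}

\section{Analysis of the Prices}\label{sec:prices}

Throughout this section, $y$ is a valid position with a head $i$ and $b\ge1$. Let $p=p(y)$, $w=y[n,p]$ and $A=\sum_{j<n}k_j$. Let $y=y_1,y_2,\dots$ be the positions of the canonical outcome from $y$, with prices $p_1,p_2,\dots$. Let $w=w_1,w_2,\dots$ be those of the canonical outcome from $w$, with prices $r_1,r_2,\dots$. The first $A$ buyers are the same in the two sequences.

\begin{lemma}\label{lem:compare}
Suppose $p>t$ and $p_s<p$ for some $s\le A+1$. Then some agent $j<n$ has a strictly larger budget in $y_s$ than in $w_s$.
\end{lemma}

\begin{proof}
Since $p_s<p\le q=q(y_s)$, the position $y_s[n,p]$ is valid. It has the same quotas and the same anchor budget as $w_s$. If the claim were false, then \eqref{eq:Wup}, $\mathcal P_3$ and $\mathcal P_2$ would give
\[
C(y)=C(y_s)<p+C(y_s[n,p])\le p+C(w_s)=p+C(w)=C(y).\qedhere
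\]
\end{proof}

\begin{lemma}\label{lem:boundary}
If a valid position has a head and $q=h$, then the head pays $h$ for each of her items.
\end{lemma}

\begin{proof}
Here $t=q$, so the price is $h$. If the head still needs an item after this purchase, then none of the ratios $B_j/k_j$ that equal $h$ has changed. So $q=h$ still holds.
\end{proof}

If $p=t$, then $q(w)=h(w)=h$, so Lemma~\ref{lem:boundary} applies to $w$.

\subsection{Weakly Declining Prices}

\begin{proof}[Proof of Proposition~\ref{prop:decline}]
We use induction on the size. If there is no head or $b=0$, all prices are equal. Otherwise we use the notation above. We first show that a win by the anchor does not lower the price:
\begin{equation}\label{eq:rise}
p(y[n,p])\ge p.
\end{equation}
If $p=t$, then $r_1=h\ge p$. Suppose that $p>t$ and $r_1<p$. By induction, $r_u<p$ for all $u\le A$. Also,
\[
p_{A+1}=\ell(y_{A+1})\le\ell(y)=\ell(w)\le r_1<p.
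\]
Let $s\le A+1$ be the first index with $p_s<p$. Then $p_u\ge p>r_u$ for all $u<s$. So no agent $j<n$ has a larger budget in $y_s$ than in $w_s$, contradicting Lemma~\ref{lem:compare}. This proves \eqref{eq:rise}.

The position $y_2[n,p]=w[i,p]$ is valid by Lemma~\ref{lem:moves}. By \eqref{eq:rise} we may apply the first half of \eqref{eq:L} at $w$. Together with $\mathcal P_2$, this gives
\[
p+C(y_2[n,p])=p+C(w[i,p])\ge p+C(w)\ge C(y)=C(y_2).
\]
If $p_2>p$, then $p_2>t\ge t(y_2)$, and \eqref{eq:Wdown} at $y_2$ gives the opposite strict inequality. Hence $p_2\le p$. The later prices are non-increasing by induction.
\end{proof}

\subsection{The Payments of the Head}

The next lemma says that the head gains neither by overpaying nor by letting the anchor win.

\begin{lemma}\label{lem:head}
\begin{enumerate}
\item[(a)] Let $y'$ be a valid position that differs from $y$ only in that the head has $\delta\ge0$ more money. Then $p(y')\le p(y)+\delta$. Consequently, after each of her purchases the head has at least as much money starting from $y'$ as starting from $y$. This also holds when $b=0$.
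\item[(b)] The head's total payment starting from $w$ is at least her total payment starting from $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $b=0$ the two prices are equal. Let $b\ge1$ and suppose $p'=p(y')>p+\delta$. Then $p'>t\ge t(y')$, so $\mathcal P_2$ and $\mathcal P_3$ give
\[
C(y')=p'+C(y'[n,p'])>p+C(y[n,p])\ge C(y).
\]
But the head has less money in $y'[i,p']$ than in $y[i,p]$, so $C(y')\le C(y)$ by $\mathcal P_3$. This is a contradiction. The consequence follows by repeating the argument after each purchase.

(b) If $p=t$, then from $w$ she pays $h\ge q$ per item, and we are done. Let $p>t$ and $a=k_i$. If $p_{a+1}<p$, apply Lemma~\ref{lem:compare} with $s=a+1$. The agent it provides must be the head, since no other agent $j<n$ has paid anything.

Otherwise $p_1=\dots=p_{a+1}=p$ by Proposition~\ref{prop:decline}. We show by induction on $s\le a+1$ that $B_i(w_s)\le B_i(y_s)$. For $s=1$ this is an equality. For $s\le a$, the positions $w_s$ and $y_s[n,p]$ differ only in the head's budget. So part (a), followed by \eqref{eq:rise} at $y_s$, gives
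\[
B_i(w_{s+1})\le B_i(y_s)-p(y_s[n,p])\le B_i(y_s)-p=B_i(y_{s+1}).\qedhere
\]
\end{proof}

\section{Comparison with the two-agent outcome}\label{sec:compare}

Let $n=2$ and $q<h$, so that no item is decided by a tie. In \citet{HDM}, an agent's critical price is the price below which she prefers to win the current round and above which she prefers to lose it. Up to ties that do not affect payoffs, their outcome is as follows in our notation. If $\ell=q$ or $b=0$, all prices equal $q$. Otherwise the head buys her items first, each at the anchor's critical price, and the anchor then pays the head's remaining budget per item.

To see that our prices are the same, use induction on $k$. The only case to check is that of a head, $b\ge1$ and $\ell<q<h$. For $x$ slightly above $p(y)$, both successor positions are valid with $q<h$, and $F_y(x)>0$. So the anchor prefers to lose. For $x$ slightly below $p(y)$, either $x<t$ and winning earns her an extra item, or both successors are valid with $q<h$ and $F_y(x)<0$. So she prefers to win, and $p(y)$ is her critical price.

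\section{Conclusion and future directions}\label{sec:future}

When values exceed budgets and ties follow the priority rule, an equilibrium with consecutive blocks of wins and non-increasing prices exists for any number of agents. Some questions remain.
\begin{itemize}
\item For $n\ge3$ and $k\ge4$, is there always an equilibrium with non-increasing prices whose losing bids are credible at \emph{every} history, including those after a jump?
\item Which queue is best for the seller? Table~\ref{tab:ex} shows that the revenue can depend on it.
\item When values are below budgets, an agent may give up items in order to lower prices. What replaces the D'Hondt quotas?
\end{itemize}

\appendix

\section{Joint Induction}\label{app:induction}

We prove Proposition~\ref{prop:cost} by induction on the size.

\paragraph{Base cases} If there is no head or $b=0$, all four properties follow from the explicit formulas for $p$ and $C$. This covers size $0$.

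\paragraph{Inductive step} Let $y$ have a head $i$ and $b\ge1$, and put $m=\max\{\ell,t\}$. We may use $\mathcal P_1$--$\mathcal P_4$, and hence \eqref{eq:L}--\eqref{eq:Wdown}, at all smaller positions. In particular $F_y$ is continuous and strictly increasing on $[m,q]$. All positions below are valid by Lemma~\ref{lem:moves}.

\paragraph{Existence of the price ($\mathcal P_1$)} It suffices to show $F_y(q)\ge0$. Let $z=y[i,q]$ and $w=y[n,q]$. Then $q(z)=q(w)=q$, so $p(z)\le q$ and $p(w)\le q$. Applying \eqref{eq:Wup} at $z$ and \eqref{eq:L} at $w$, we get
\[
C(z)\le q+C(z[n,q])=q+C(w[i,q])\le q+C(w).
\]

\paragraph{Indifference of the anchor ($\mathcal P_2$)} The inequality says that $F_y(p(y))\ge0$, which holds by definition. If $p(y)>m$, equality follows from the continuity of $F_y$. The remaining case is $p(y)=\ell>t$. Let $z=y[i,\ell]$ and $w=y[n,\ell]$. Then $\ell(z)=\ell(w)=\ell$, so $p(w)\ge\ell$ and $p(z)\ge\ell>t\ge t(z)$. Applying \eqref{eq:Wdown} at $z$ and \eqref{eq:L} at $w$, we get
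\[
C(z)\ge\ell+C(z[n,\ell])=\ell+C(w[i,\ell])\ge\ell+C(w).
\]
Thus $F_y(\ell)\le0$, and equality holds.

\paragraph{Monotonicity ($\mathcal P_3$)} Let $p=p(y)$ and $p'=p(y')$. If $p'\le p$, then by induction
\[
C(y')=C(y'[i,p'])\ge C(y[i,p])=C(y).
\]
If $p'>p$, then $p'>t(y)\ge t(y')$. By $\mathcal P_2$, which we have just proved for this size, and by induction,
\[
C(y')=p'+C(y'[n,p'])\ge p+C(y[n,p])\ge C(y).
\]

\paragraph{Continuity ($\mathcal P_4$)} The price $p(y)$ is the unique $x\in[m,q]$ with $F_y(x)\ge0$ and $(x-m)F_y(x)=0$. By induction $F_y(x)$ is jointly continuous in $y$ and $x$, and $m$ and $q$ are continuous in $y$. So $p$ is locally bounded and has a closed graph, which makes it continuous. Then $C(y)=C(y[i,p(y)])$ is continuous too. \qed

\section{Subgame-Perfection of the Canonical Outcome}\label{app:spe}

\subsection{How Quotas Change}

\begin{lemma}\label{lem:quota}
Suppose that agent $j$ wins a round at face value $x$. If $k_j=0$, then the quota of the marginal agent falls by one and no other quota changes. If $k_j\ge1$, then exactly one of the following occurs, where comparisons refer to the new ranking.
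\begin{description}
\item[Gain.] The quotient $(B_j-x)/k_j$ outranks a previously selected quotient of another agent. The new quota of $j$ is at least $k_j$, and no other quota increases.
\item[Loss.] We have $k_j\ge2$, and $(B_j-x)/(k_j-1)$ is outranked by a previously unselected quotient of another agent. The new quota of $j$ is at most $k_j-2$.
\item[Neutral win.] The new quota of $j$ is $k_j-1$, and no other quota changes.
\end{description}
There is no gain if $x\ge q_j$. There is no loss if $x\le q$, unless $j$ is tight and wins with the bid $q+$.
\end{lemma}

\begin{proof}
The quotients of the other agents keep their values and their relative order, and $j$ does not advance on the priority list. If $k_j=0$, the first $k$ quotients are therefore unchanged, and the first $k-1$ of them are now selected.

Let $k_j\ge1$. Under the condition for a gain, at most $k-2$ quotients precede the $k_j$-th new quotient of $j$, so it is selected. Under the condition for a loss, at least $k-1$ quotients precede her $(k_j-1)$-st, so it is not. If neither condition holds, her first $k_j-1$ quotients and the previously selected quotients of the others are the first $k-1$ in the ranking.

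If $x\ge q_j$, then $(B_j-x)/k_j\le q_j$, and the quotient $q_j$ was unselected. If $x\le q$ and $k_j\ge2$, then $(B_j-x)/(k_j-1)>q$ unless $j$ is tight and $x=q$. In that case this quotient equals the selected quotient $B_j/k_j$, and a plain bid leaves the list unchanged.
\end{proof}

\subsection{The Strategies}

The strategies keep track of a queue and a mode. The queue is initially the given one. After each round the quotas are recomputed. If the queue is no longer admissible, the owner of the first unselected quotient moves to its end. Thus each history determines a valid position $y$.

The mode is \emph{normal} until the first jump and \emph{punishing} from then on. The \emph{current price} is $\pi=p(y)$, except that $\pi=q$ when the mode is punishing and there is a head. In all cases $\max\{\ell,t\}\le\pi\le q$.

We also designate a \emph{rival}. If there is a head and $b\ge1$, the rival is the anchor. Otherwise $\pi$ is the largest budget of an agent with quota zero. The rival is then the marginal agent, unless the marginal agent is the buyer. In that event the rival is the first agent in the queue with quota zero and budget $\pi$.

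\begin{quote}
The buyer bids $\pi$ if she is tight and $\pi+$ otherwise. The rival bids $\pi$. Everyone else bids $0$.
\end{quote}
These bids are feasible, since $B_j\ge k_jq$ for all $j$, with strict inequality for a buyer who is not tight.

We check that the buyer wins. This is clear unless she is tight. A tight head forces $h=q$ and so $\pi=q$, while a tight anchor forces $q=\pi=0$. Any other agent who bids $\pi$ then either has next quotient $q$, or is the marginal agent and is tight as well. In both cases the buyer precedes her on the priority list.

This win is neutral by Lemma~\ref{lem:quota}. (When the anchor is the buyer, no other agent has a selected quotient, so there is no gain.) The queue stays admissible by Lemma~\ref{lem:moves}. Hence, from any history, conforming play gives every agent her current quota, and in normal mode it produces the canonical outcome. In punishing mode each agent $j<n$ pays $q$ per item, and the anchor pays $\max_{j<n}(B_j-k_jq)$ per item.

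In both modes, $q_j$ does not increase for any $j<n$, and the anchor pays at most $\ell\le q$ per item. Therefore
\begin{equation}\label{eq:left}
\text{an agent $j<n$ ends with at most $q_j$ money, and the anchor ends with at least $q$.}
\end{equation}

\subsection{No Profitable Deviation}

The horizon is finite, so it suffices to rule out one-round deviations at every history. Names such as anchor and head refer to the position $y$ before the round.

If $\pi=0$, then every agent $j<n$ has budget zero. Either the anchor has budget zero too and nobody has a choice, or there is no head and she gets all the items for free. So assume $\pi>0$.

An agent with quota zero has budget at most $\pi$. She cannot match the bid $\pi+$, and by \eqref{eq:tight} she cannot beat a tight buyer. Losing bids do not affect later play. So a deviation matters only if an agent with positive quota wins at a face value $x\ge\pi$, or if the buyer lets the rival win with the bid $\pi$. A win that is a loss in the sense of Lemma~\ref{lem:quota} reduces the winner's total number of items, so we need not consider it.

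\paragraph{Case 1: An agent $j<n$ wins at $x\ge\pi$} Since $x\ge\ell\ge q_j$, there is no gain, and we may assume that the win is neutral. Her next quotient does not increase, so the queue is unchanged and the new position is $y[j,x]$.

If the mode is punishing or $b=0$, then she pays $x+(k_j-1)q\ge k_jq$ in total, and conforming costs $k_jq$. Now let the mode be normal and $b\ge1$. If $j$ is the head, she does not profit. This is clear for $k_j=1$, and otherwise it follows from Lemma~\ref{lem:head}(a) applied to $y[j,x]$ and $y[j,\pi]$.

If $j$ is not the head, conforming costs her at most $k_j\pi$ by Proposition~\ref{prop:decline}. Either $k_j=1$ or the round is a jump. So deviating costs $x+(k_j-1)q\ge k_j\pi$.

\paragraph{Case 2: The anchor wins at $x\ge\pi$} A gain requires a head and $(B-x)/b\ge h$, which forces $x=\pi=t$. To beat the head at face value $\pi$, the anchor must bid $\pi+$, by \eqref{eq:tight}. She then moves to the end of the priority list, and her quotient $(B-x)/b=h$ outranks no previously selected quotient of another agent. So there is no gain, and we may assume that the win is neutral.

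If $(B-x)/b<\ell$, she is no longer the anchor. By \eqref{eq:left} she ends with less than $\ell\le q$, whereas conforming leaves her at least $q$.

Otherwise the new position is $y[n,x]$. If the mode is normal or there is no head, she does not profit, by \eqref{eq:Wup}. In punishing mode with a head, conforming costs her $bR$, where $R=\max_{j<n}(B_j-k_jq)\le q\le x$. The deviation replaces $q$ by $(B-x)/b\le q$, which cannot lower $R$. So it costs her at least $x+(b-1)R\ge bR$.

\paragraph{Case 3: The buyer lets the rival win with the bid $\pi$} If the rival has quota zero, then the buyer is the marginal agent, and she loses an item by Lemma~\ref{lem:quota}. If $b=0$ and the rival is the marginal agent, then $\pi=q$ and the win is neutral. The queue stays admissible, and the buyer still pays $q$ for each item.

It remains to consider the case where the buyer is the head and the rival is the anchor, with $b\ge1$. By Lemma~\ref{lem:quota}, the anchor's win is not a loss. If it is neutral, the new position is $y[n,\pi]$. In normal mode the head does not profit, by Lemma~\ref{lem:head}(b). In punishing mode she still pays $q$ per item.

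If the win is a gain, then $\pi=t$ and the anchor is left with $bh$. Her $(b+1)$-st quotient is now below $h$. So she displaces exactly one quotient, which has value $h$ and belongs to some agent $j<n$. It becomes the first unselected quotient. If $j$ is the head, the head loses an item. Otherwise $j$ moves to the end of the queue, and the head stays the head. The new anchor has next quotient $h$, and the old anchor has budget $bh$ and quota $b$. So in the new position both $q$ and $h$ equal the old $h$. In either mode the head now pays that amount for each item (Lemma~\ref{lem:boundary}), while conforming costs her at most $q\le h$ per item.

\medskip
This proves that the strategies form a subgame perfect equilibrium.

\section{Credibility of the Losing Bids}\label{app:cred}

Consider a history with no jump, so that the mode is normal. The only losing bid that can be positive is the rival's bid $\pi=p(y)$. Let $x<\pi$ be close to $\pi$. Since $x<q$, a win at $x$ is never a loss. In particular, if the buyer wins at $x$, the rival's quota does not increase. Neither a win by the buyer nor a win by the rival is a jump.

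\paragraph{Case 1: The rival has quota zero} She gets an item by winning, and none if the buyer wins.

\paragraph{Case 2: $b=0$ and the rival is the marginal agent $j$} Here $\pi=q$. If the buyer wins at $x$, the current anchor keeps quota zero and budget $q$, so all later prices are at least $q$. Agent $j$ then gets fewer than $k_j$ items, or gets $k_j$ items for at least $k_jq$.

If $j$ wins at $x$, the win is a gain or it is neutral. In the second event, either the queue is unchanged, or $j$ becomes the anchor of a position whose $\ell$ is the old $q$. She therefore gets $k_j$ items for at most $x+(k_j-1)q<k_jq$. In both events she strictly prefers winning.

\paragraph{Case 3: The rival is the anchor and $b\ge1$} If $\pi=t$, winning at $x<t$ is a gain, and she strictly prefers it. Otherwise $t<\pi\le q$, so $h>q$, and we may take $x>t$. Her win at $x$ is neutral and leads to the valid position $y[n,x]$. By \eqref{eq:Wdown} and \eqref{eq:left}, she gets $b$ items and keeps strictly more than $B-C(y)\ge q$.

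Suppose instead that the head $i$ wins at $x$. If the anchor's quota falls, she gets fewer than $b$ items. If it does not fall but she ceases to be the anchor, she keeps at most $q$ by \eqref{eq:left}. In the remaining case the win is neutral, because a displaced agent would have a next quotient of at least $h>q$. The new position is then $y[i,x]$, and by \eqref{eq:L} she keeps at most $B-C(y)$. In every case she strictly prefers winning.

\medskip
Finally, a jump requires three agents with positive quotas that sum to at least $4$. No history contains one if $n=2$ or $k\le3$. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
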